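# A complexity trichotomy for periodic hybrid algorithms for finitely many nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hybrid (CQ) algorithms for a common fixed point of $N$ nonexpansive mappings in a Hilbert space. The inner points may be formed by any finite pattern of evaluations and convex combinations, each step uses one cut averaged over inner points, and the parameters are constant or periodic. We prove that the worst-case number of iterations needed to reach residual $\varepsilon$ from initial distance $d$ is of exact order $(d/\varepsilon)^2$, of exact order $(d/\varepsilon)^4$, or infinite, and we characterize the three cases. For two mappings and constant parameters, the algorithm of Dong, He and Cho has exponent 2, whereas the parallel hybrid algorithm has exponent 4. For $N\ge4$ mappings, equal weights and small mean residual, their algorithm also improves on the worst case of the cyclic hybrid algorithm by a factor of order at least $N^2$ in projections.

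**MSC:** 47H09; 47J25; 65Y20

**Keywords:** nonexpansive mapping; hybrid algorithm; cyclic algorithm; parallel algorithm; worst-case complexity

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T_1,\dots,T_N:C\to C$ are *nonexpansive*, that is, 1-Lipschitz. We write
$$F=\bigcap_{k=1}^N\operatorname{Fix}(T_k),\qquad E(x)=\frac1N\sum_{k=1}^N\|x-T_kx\|.$$

When $F\ne\emptyset$, the hybrid method of Haugazeau [1], Solodov and Svaiter [2], and Nakajo and Takahashi [3] yields sequences that converge in norm to the projection $P_Fx_0$ of the starting point. Its many variants differ in their inner steps but have the same convergence theorem, which therefore gives no reason to prefer one of them. Dong, He and Cho [4] took up the question of which variant is better. They proposed a new one, found it faster than two standard ones on a planar example, and compared its advantage to that of Gauss–Seidel over Jacobi iteration.

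In this paper we determine the worst-case order of every algorithm in a class containing these three with constant parameters. A *term* is a formal expression obtained by finitely many uses of the following rules:

- the identity $I$ is a term;
- if $V$ is a term, so is $T_kV$;
- a convex combination $\sum_j\theta_jV_j$ of terms, with all $\theta_j>0$, is a term.

Once the family $(T_k)$ is given, each term defines a nonexpansive self-mapping of $C$ that fixes every point of $F$.

**Algorithm H**
$$
\begin{cases}
x_0\in C,\\
C_n=\{z\in C:\ \sum_i\sigma_{n,i}\|W_{n,i}x_n-z\|^2\le\|x_n-z\|^2\},\\
Q_n=\{z\in C:\ \langle z-x_n,x_n-x_0\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{cases}
$$
For each $n$, the $W_{n,i}$ are finitely many terms, at least one of which contains some $T_k$. The weights $\sigma_{n,i}$ are positive and sum to 1. The terms and weights are **periodic in $n$**, possibly constant. We denote the finite set of all the $W_{n,i}$ by $\mathcal W$.

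The *complexity* of the algorithm is
$$M(\rho)=\sup\ \inf\{n:E(x_n)\le\varepsilon\}.$$
The supremum is over all $H$, $C$, $(T_k)$, $x_0$ and $\varepsilon>0$ such that $F\neq\emptyset$ and $d:=\operatorname{dist}(x_0,F)\le\rho\varepsilon$.

Call $x$ a *false solution* for a family $(T_k)$ if $Wx=x$ for all $W\in\mathcal W$ but $x\notin F$. Here $F$ is allowed to be empty. The algorithm is of

- *type I* if no family has a false solution;
- *type II* if false solutions occur, but only for families with $F=\emptyset$;
- *type III* if some family with $F\ne\emptyset$ has a false solution.

Our main result, Theorem 4.1, states that for large $\rho$ these types have, respectively,
$$M(\rho)\asymp\rho^2,\qquad M(\rho)\asymp\rho^4,\qquad M(\rho)=\infty,$$
with constants depending only on the algorithm. Thus the speed of a convergent algorithm on solvable problems is decided by its stationary points on unsolvable ones.

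## 2 Relation to the previous work

We keep the numbering of [4]. For $N=2$ put $T=T_1$ and $S=T_2$. Summands with coefficient zero are omitted from terms.

**Algorithm 1** (Dong, He and Cho [4]) Use the two terms
$$Y=\alpha I+(1-\alpha)T,\qquad Z=\beta\gamma Y+\beta(1-\gamma)I+(1-\beta)SY$$
with weights $1-\sigma$ and $\sigma$, where $\alpha,\beta\in[0,1)$, $\gamma\in[0,1]$ and $\sigma\in(0,1)$. The extension to $N$ mappings in [4] uses the terms $Y_1,\dots,Y_N$ defined by
$$Y_0=I,\qquad Y_k=\alpha_kY_{k-1}+(1-\alpha_k)T_kY_{k-1}.\tag{1}$$

**Algorithm 2** (cyclic; see [4, 5]) At step $n$, use the single term $\alpha I+(1-\alpha)T_{[n]}$, where $[n]=1+(n\bmod N)$ and $\alpha\in[0,1)$.

**Algorithm 3** (parallel; see [4, 6]) Use the single term $\alpha I+\beta T+\gamma S$, where $\alpha\ge0$, $\beta,\gamma>0$ and $\alpha+\beta+\gamma=1$.

The convergence theorems for these algorithms allow variable parameters. The experiments in [4] use constant ones and stop when $2E(x_n)/\|x_n\|$ is small.

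Algorithm 3 follows the common practice of replacing a family by one mapping $W$, such as a convex combination [7] or a $W$-mapping [8]. This is justified by a lemma stating that $\operatorname{Fix}(W)=F$ *provided that $F\neq\emptyset$*. In Algorithm H, the need for this proviso doubles the complexity exponent.

Square summability of the steps of the hybrid method is classical; see [9] and the survey [10]. The closest quantitative work that we know is by Pang [11]. For Haugazeau's algorithm under a linear metric inequality, he obtained the rates $O(1/n)$ for the objective value and $O(1/\sqrt n)$ for the iterates. He also showed that convergence can be arbitrarily slow without that inequality. We assume no regularity and measure the residual.

For a single mapping, sharp residual bounds are known for Halpern's iteration [12, 13]. We know of no published matching bounds that separate the hybrid algorithms above. Comparing upper estimates alone cannot establish such a separation; see Zălinescu [14].

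Two of our tools are borrowed. Extending finite data to a nonexpansive mapping is standard in performance estimation [15]. The equivalence relation in Lemma 3.5 is a congruence closure, as in [16].

## 3 Preliminaries

We use the following notation:

- $\mathcal S$ consists of $I,T_1,\dots,T_N$ and all subterms of members of $\mathcal W$, including those members;
- $D(x)=\max_{W\in\mathcal W}\|x-Wx\|$;
- $R_n=\|x_n-x_0\|$ and $s_n=\|x_{n+1}-x_n\|$;
- $K$ is a positive constant that depends only on the algorithm and may change from line to line.

Put
$$\nu_n=\sum_i\sigma_{n,i}(W_{n,i}x_n-x_n),\qquad v_n=\sum_i\sigma_{n,i}\|W_{n,i}x_n-x_n\|^2 .$$
Then $\|\nu_n\|^2\le v_n$, and expanding the squares gives
$$C_n=\{z\in C:\ 2\langle\nu_n,z-x_n\rangle\ge v_n\}.$$
Whenever $x_{n+1}$ is defined, its membership in $C_n$ and in $Q_n$ therefore implies
$$v_n\le4s_n^2,\qquad R_{n+1}^2\ge R_n^2+s_n^2.\tag{2}$$

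**Lemma 3.1** (Kirszbraun [17]) *A nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.*

**Lemma 3.2** *Let $F\ne\emptyset$ and $p=P_Fx_0$. Then Algorithm H is well defined, and*
$$\|x_n-p\|\le d,\qquad\sum_ns_n^2\le d^2,\qquad\sum_nD(x_n)^2\le Kd^2 .$$
*If $E(x_n)\to0$, then $x_n\to p$.*

*Proof* We have $F\subset C_n$ and $Q_0=C$. If $F\subset Q_n$, then $x_{n+1}$ exists, and the characterization of the projection gives $F\subset C_n\cap Q_n\subset Q_{n+1}$. Hence $p\in Q_n$ for all $n$, so
$$R_n^2+\|x_n-p\|^2\le d^2.\tag{3}$$
Together with (2), this proves the first two estimates.

Let $q$ be the period. Each $W\in\mathcal W$ is used at some step $j\in[n,n+q)$, and then $\|x_j-Wx_j\|\le Ks_j$ by (2). Since $I-W$ is 2-Lipschitz, $D(x_n)\le K(s_n+\dots+s_{n+q-1})$. The third estimate follows.

If $E(x_n)\to0$, demiclosedness of $I-T_k$ [18] puts every weak cluster point in $F$. Such a point is within distance $d$ of $x_0$, so it equals $p$. Thus $\liminf R_n\ge d$, and (3) gives $x_n\to p$. □

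The next lemma is part of the usual explicit realization of the hybrid step [1, 19].

**Lemma 3.3** *Let $C=H$, $v_n>0$ and $C_n\cap Q_n\neq\emptyset$.*

(a) *The point $x_{n+1}$ lies on the boundary of $C_n$, and*
$$x_{n+1}-x_0=\xi\nu_n+\xi'(x_n-x_0),\qquad \xi>0,\quad\xi'\ge0.$$
*One can take $\xi'=0$ if $n=0$ or $\langle x_{n+1}-x_n,x_n-x_0\rangle>0$.*

(b) *Suppose that $R_n>0$. Put $e=(x_n-x_0)/R_n$ and $\nu'=\nu_n-\langle\nu_n,e\rangle e$. If $\nu'\ne0$ and $r=v_n/(2\|\nu'\|^2)$ satisfies $r\langle\nu_n,e\rangle\le R_n$, then*
$$x_{n+1}=x_n+r\nu',\qquad R_{n+1}^2=R_n^2+s_n^2.$$

*Proof* Part (a) consists of the Karush–Kuhn–Tucker conditions. If $\xi$ were zero, we would have $x_{n+1}=P_{Q_n}x_0=x_n\notin C_n$. In (b), the point $x_n+r\nu'$ lies on both boundaries, and
$$x_n+r\nu'-x_0=r\nu_n+(R_n-r\langle\nu_n,e\rangle)e.$$
It therefore satisfies the same conditions. □

We now prove the two error bounds that produce the two exponents.

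**Lemma 3.4** *If the algorithm is of type I, then $E(x)\le KD(x)$ for every family and every $x\in C$.*

*Proof* Suppose not. After translation and scaling, there is a sequence of families with $E(0)=1$ and $D(0)\to0$. For each family, let $y_V$ be the value of $V\in\mathcal S$ at $0$. Since $\|T_ky\|\le\|y\|+N$, these vectors are bounded along the sequence. Embed their span isometrically in $\mathbb R^{|\mathcal S|}$ and pass to a convergent subsequence.

The limits, again written $y_V$, respect all convex combinations in $\mathcal S$. They also satisfy
$$y_I=0,\qquad y_W=0\ \ (W\in\mathcal W),\qquad\sum_k\|y_{T_k}\|=N,$$
and
$$\|y_{T_kV}-y_{T_kV'}\|\le\|y_V-y_{V'}\|\qquad(T_kV,\ T_kV'\in\mathcal S).$$
For each $k$, the assignment $y_V\mapsto y_{T_kV}$ is thus well defined and nonexpansive. Extend it by Lemma 3.1. By induction on terms, each $V\in\mathcal S$ takes the value $y_V$ at $0$ for the resulting family. Hence $0$ is a false solution, a contradiction. □

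Let $\sim$ be the smallest equivalence relation on $\mathcal S$ with these properties:

- (R1) $W\sim I$ for all $W\in\mathcal W$;
- (R2) if $V=\sum_j\theta_jV_j\in\mathcal S$, then $V\sim V_j$ for all $j$;
- (R3) if $V\sim V'$ and $T_kV,T_kV'\in\mathcal S$, then $T_kV\sim T_kV'$.

**Lemma 3.5** *The following are equivalent:*

(a) *the algorithm is not of type III;*

(b) *$T_k\sim I$ for all $k$;*

(c) *$E(x)^2\le K\|x-p\|D(x)$ for every family, every $x\in C$ and every $p\in F$.*

*Proof* (a)⇒(b). Take orthonormal vectors $e_{[V]}$ indexed by the equivalence classes. Define $T_k0=0$, and $T_ke_{[V]}=e_{[T_kV]}$ whenever $T_kV\in\mathcal S$. This is consistent by (R3). It is nonexpansive because the vectors $e_{[V]}$ have norm 1 and mutual distances $\sqrt2$. Extend each $T_k$ by Lemma 3.1.

By (R2) and induction, $Ve_{[I]}=e_{[V]}$ for all $V\in\mathcal S$. By (R1), every $W\in\mathcal W$ fixes $e_{[I]}$. Since $0\in F$, assumption (a) gives $e_{[I]}\in F$, which is (b).

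(b)⇒(c). Put $r=\|x-p\|$ and $\Delta(V)=r^2-\|Vx-p\|^2\ge0$. For $W\in\mathcal W$ we have $\Delta(W)\le2rD(x)$. Moreover, $\Delta(V)\le\Delta(T_kV)$, and for $V=\sum_j\theta_jV_j$,
$$\Delta(V)=\sum_j\theta_j\Delta(V_j)+\sum_j\theta_j\|V_jx-Vx\|^2.\tag{4}$$
Descending through the terms, we get $\Delta(V)\le KrD(x)$ for every subterm $V$ of a member of $\mathcal W$.

Write $V\approx V'$ if $\|Vx-V'x\|^2\le KrD(x)$ holds for all families, $x$ and $p$, with some $K$. This is an equivalence relation. It satisfies (R1) because $D(x)\le2r$, (R2) by (4), and (R3) by nonexpansiveness. It therefore contains $\sim$, and (c) follows.

(c)⇒(a) is immediate. □

The last lemma is the source of the lower bounds in Theorem 4.1. It gives a mapping that raises every point by one unit, although the hybrid iterates travel only a distance $O(\sqrt n)$.

**Lemma 3.6** *Let $C=H=\mathbb C\times\mathbb R\cong\mathbb R^3$. There are $\lambda\in\mathbb C$ with $|2\lambda-1|<1$ and $x_0\in H$ such that Algorithm H, applied to*
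$$T_1=\dots=T_N=G,\qquad G(u,t)=(\lambda u,t+1),$$
*is well defined and satisfies $\|x_n\|\le K\sqrt{n+1}$ for all $n$.*

*Proof* Each term acts as $V(u,t)=(\pi_V(\lambda)u,\ t+\pi_V'(1))$, where $\pi_V$ is a polynomial with nonnegative coefficients and $\pi_V(1)=1$. This polynomial is nonconstant if $V$ contains some $T_k$. With $\pi_{n,i}=\pi_{W_{n,i}}$, put
$$
\begin{aligned}
a_n&=\sum_i\sigma_{n,i}(1-\pi_{n,i}(\lambda)),& b_n&=\sum_i\sigma_{n,i}|1-\pi_{n,i}(\lambda)|^2,\\
m_n&=\sum_i\sigma_{n,i}\pi_{n,i}'(1)>0,& c_n&=\sum_i\sigma_{n,i}\pi_{n,i}'(1)^2>0.
\end{aligned}
$$
Writing $x_n=(u_n,t_n)$, we have
$$\nu_n=(-a_nu_n,m_n),\qquad v_n=b_n|u_n|^2+c_n .$$
For $|\lambda|\le1$, Jensen's inequality and $|\pi_{n,i}(\lambda)|\le1$ give
$$|a_n|^2\le b_n\le2\operatorname{Re}a_n.\tag{5}$$

The $a_n$ are finitely many nonconstant polynomials in $\lambda$. Hence there is a closed disc $\Lambda\subset\{|2\lambda-1|<1\}$ of positive radius on which none of them takes a real value. On $\Lambda$ they are bounded away from zero, and $|\operatorname{Im}a_n|\ge\kappa|a_n|$ for some $\kappa\in(0,1]$. Put
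$$h=\frac\kappa{10}\min_n\sqrt{c_n}.$$

Consider $\lambda\in\Lambda$ and $x_0=(\eta,0)$ with $\eta\in[0,1]$. By induction and Lemma 3.3(a), $t_n>0$ for $n\ge1$, and $(0,t)$ is an interior point of $C_n\cap Q_n$ for large $t$. So the algorithm is well defined. The projection onto two half-spaces with a common interior point depends continuously on their data. Since $Q_0=H$ and $x_n\ne x_0$ for $n\geq1$, each $x_n$ is continuous in $\eta$.

*Step 1: a trapping annulus.* For $u\ne0$ define
$$\psi_n(u)=(1-ra_n)u,\qquad r=\frac{b_n|u|^2+c_n}{2|a_n|^2|u|^2}\ge\frac12 .$$
By (5), $b_n|u|^2+c_n\ge2|a_n||u|\sqrt{c_n}$. Therefore
$$|\psi_n(u)|\ge r|u||\operatorname{Im}a_n|\ge\kappa\sqrt{c_n}\ge2h .$$
If $|u|^2\ge2c_n/b_n$, then (5) also gives
$$\frac{|\psi_n(u)|^2}{|u|^2}=1-r\Big(2\operatorname{Re}a_n-\frac{b_n}2-\frac{c_n}{2|u|^2}\Big)\le1-\frac{b_n}8 .$$
The $\psi_n$ are uniformly bounded on compact subsets of $\mathbb C\setminus\{0\}$. So, for a large $B$ independent of $n$ and $\lambda$, each $\psi_n$ maps
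$$A=\{h\le|u|\le B\}\quad\text{into}\quad\{2h\le|u|\le B-1\}.$$

Suppose that $u_n\in A$. In Lemma 3.3(b) we then have
$$e=(0,1)+O(1/R_n),\qquad\nu'=(-a_nu_n,0)+O(1/R_n),$$
uniformly in $n$, $\lambda$, $\eta$ and $u_n$. For large $R_n$ that lemma applies, $s_n$ is bounded, and $u_{n+1}=\psi_n(u_n)+O(1/R_n)$. Hence there is $R_*$, independent of $n$, $\lambda$ and $\eta$, such that
$$u_n\in A,\ R_n\ge R_*\quad\Longrightarrow\quad u_{n+1}\in A,\ R_{n+1}^2\le R_n^2+K.\tag{6}$$
As $R_n$ is nondecreasing, it remains to find one run that meets the hypothesis of (6) once.

*Step 2: the axis repels.* After enlarging $R_*$, we have
$$0<\eta\le|u_n|\le h,\ R_n\ge R_*\quad\Longrightarrow\quad|u_{n+1}|\ge2|u_n|.\tag{7}$$
Indeed, suppose that $|u_{n+1}|<2|u_n|$. Then $|u_{n+1}-\eta|\le3|u_n|$ and $t_n,t_{n+1}\ge R_*-3h$.

If $\xi'=0$ in Lemma 3.3(a), then
$$u_{n+1}=\eta-\frac{a_nt_{n+1}}{m_n}u_n.\tag{8}$$
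This gives $|a_n|t_{n+1}\le3m_n$, which is impossible for large $R_*$.

Otherwise $x_{n+1}-x_n$ is orthogonal to $x_n-x_0$, so
$$t_n|t_{n+1}-t_n|\le|u_{n+1}-u_n|\,|u_n-\eta|\le6h^2 .$$
For $R_*\ge9h$ it follows that $s_n\le4h$. But (2) gives $s_n\ge\sqrt{c_n}/2\ge5h$. This proves (7).

*Step 3: choice of $\lambda$ and $\eta$.* For $\eta=0$ the run is $x_n=(0,\bar t_n)$, where
$$\bar t_n=\sum_{j<n}\frac{c_j}{2m_j}\ge\frac nK.$$
Each $x_{j+1}$ is then interior to $Q_j$. By continuity, (8) holds during any fixed number of steps when $\eta$ is small. Consequently $u_n/\eta\to f_n(\lambda)$ as $\eta\downarrow0$, where
$$f_0=1,\qquad f_{n+1}=1-\frac{\bar t_{n+1}}{m_n}\,a_nf_n .$$
The polynomial $f_n$ has degree at most $Kn$. Since every $a_j$ is nonconstant, its leading coefficient has modulus at least $n!\,K^{-n}$. Cauchy's estimate now gives $\max_\Lambda|f_n|\to\infty$.

Fix $n_0$ and $\lambda\in\Lambda$ with $\bar t_{n_0}>R_*$ and $|f_{n_0}(\lambda)|>1$. Choose $\eta_0\in(0,1]$ so small that $R_{n_0}\ge R_*$ and $|u_{n_0}|\ge\eta$ for all $\eta\in[0,\eta_0]$. By (7), the run with $\eta=\eta_0$ has $|u_{n_1}|>h$ for some $n_1\ge n_0$. The run with $\eta=0$ has $u_{n_1}=0$. Some intermediate $\eta$ therefore gives $|u_{n_1}|=h$. For this $\eta$, (6) applies to all $n\ge n_1$, and the lemma follows. □

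## 4 Main results

We first prove the trichotomy and then give a simple way to recognize the type.

**Theorem 4.1** *Fix the periodic terms and weights of Algorithm H. There are constants $K$ and $\rho_0$, depending only on these data, such that the following statements hold for all $\rho\ge\rho_0$.*

(i) *If the algorithm is of type I, then $K^{-1}\rho^2\le M(\rho)\le K\rho^2$. Every run with $F\neq\emptyset$ satisfies $\sum_nE(x_n)^2\le Kd^2$.*

(ii) *If it is of type II, then $K^{-1}\rho^4\le M(\rho)\le K\rho^4$. Every run with $F\neq\emptyset$ satisfies $\sum_nE(x_n)^4\le Kd^4$.*

(iii) *If it is of type III, then $M(\rho)=\infty$.*

*In cases (i) and (ii), $x_n\to P_Fx_0$ in norm whenever $F\ne\emptyset$. The lower bounds in these cases already hold when $C=H$ is a Euclidean space whose dimension depends only on the algorithm.*

*Proof* The two summability estimates follow from Lemma 3.2, combined with Lemma 3.4 and Lemma 3.5(c), respectively. They bound the number of indices with $E(x_n)>\varepsilon$, and hence bound $M(\rho)$ from above. They also give $E(x_n)\to0$, so Lemma 3.2 yields strong convergence.

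In case (iii), start at a false solution of a family with $F\ne\emptyset$. Then $C_n=Q_n=C$ and $x_n=x_0$ for all $n$, while $E(x_0)>0$. Thus $M(\rho)=\infty$ for $\rho>d/E(x_0)$.

We prove both remaining lower bounds by one construction. In case (ii), take a false solution and translate it to $0$. Let $z_V$ be the value of $V\in\mathcal S$ at this point, and let $H'$ be the span of the $z_V$. By Lemma 3.1 there are nonexpansive mappings $S_k:H'\to H'$ with $S_kz_V=z_{T_kV}$ whenever $T_kV\in\mathcal S$. After rescaling,
$$\|S_kz_V\|\le1\ \ (V\in\mathcal S),\qquad z_W=0\ \ (W\in\mathcal W),\qquad e_0:=\frac1N\sum_k\|S_k0\|>0 .$$
In case (i), take $H'=\{0\}$, $z_V=0$ and $S_k=0$ instead.

Let $G$ and $(x_n)$ be as in Lemma 3.6. Write $V_G$ for the term $V$ evaluated with all mappings equal to $G$. There is $K_0$ such that
$$\|V_Gx_n\|\le K_0\sqrt{n+1}\qquad(V\in\mathcal S,\ n\ge0).$$
For $\mu\in(0,1/2]$, put
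$$G_\mu(u,t)=(\lambda u,t+\mu),\qquad p=(0,1),\qquad L=\lfloor(4K_0\mu)^{-2}\rfloor .$$
If $y=(u,t)$ and $\|y\|\le1/4$, then
$$\|y-p\|^2-\|G_\mu y-p\|^2\ge\mu\,(2(1-t)-\mu)\ge\mu.\tag{9}$$

On a subset of $\mathbb R^3\times H'$, define
$$
\begin{aligned}
T_k(y,\sqrt\mu\,z_V)&=(G_\mu y,\sqrt\mu\,S_kz_V)\qquad(\|y\|\le1/4,\ V\in\mathcal S),\\
T_k(p,0)&=(p,0).
\end{aligned}\tag{10}
$$
These mappings are nonexpansive. For two points of the first kind, this holds in each component. For a pair containing $(p,0)$, it follows from (9) and $\|S_kz_V\|\le1$. Extend them by Lemma 3.1. The resulting family has the common fixed point $(p,0)$.

Run the algorithm on this family from $X_0=(\mu x_0,0)$, with $\mu$ so small that $L\ge1$. Then $d\le2$. We claim that $X_n=(\mu x_n,0)$ for $n<L$. Suppose this holds at step $n<L$. Since $\mu\|V_Gx_n\|\le1/4$, induction on terms gives
$$VX_n=(\mu V_Gx_n,\sqrt\mu\,z_V)\qquad(V\in\mathcal S).$$
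The second component vanishes for $V\in\mathcal W$. Hence both half-spaces at this step are obtained from those of Lemma 3.6 by scaling by $\mu$ and taking the product with $H'$. It follows that $X_{n+1}=(\mu x_{n+1},0)$, which proves the claim.

For $n<L$, formula (10) gives $E(X_n)\ge\mu$ in case (i), and $E(X_n)\ge e_0\sqrt\mu$ in case (ii). Take $\varepsilon$ to be half of the respective bound. Then
$$M(4/\mu)\ge L\quad\text{in case (i)},\qquad M\big(4/(e_0\sqrt\mu)\big)\ge L\quad\text{in case (ii)} .$$
Since $L$ is of order $\mu^{-2}$, both lower bounds follow. □

Associate a vector $\chi(V)\in\mathbb R^N$ with each term by
$$\chi(I)=0,\qquad\chi(T_kV)=\chi(V)+\mathbf e_k,\qquad\chi\Big(\sum_j\theta_jV_j\Big)=\sum_j\theta_j\chi(V_j),$$
where $\mathbf e_k$ is the $k$th coordinate vector.

**Corollary 4.1** *Consider Algorithm H.*

(a) *If the vectors $\chi(W)$, $W\in\mathcal W$, do not span $\mathbb R^N$, then $M(\rho)\ge K^{-1}\rho^4$ for large $\rho$. This lower bound already holds for firmly nonexpansive mappings of $\mathbb R^4$. In particular, it holds whenever $|\mathcal W|<N$.*

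(b) *Suppose that these vectors span $\mathbb R^N$ and that, for each $k$, the members of $\mathcal W$ contain only one distinct subterm of the form $T_kV$. Then $M(\rho)\asymp\rho^2$.*

*Proof* (a) Choose $r\in\mathbb R^N\setminus\{0\}$ orthogonal to all the $\chi(W)$. For the translations $S_kz=z+r_k$ of $\mathbb R$, we have $Vz=z+\langle\chi(V),r\rangle$. So $0$ is a false solution, and the construction (10) applies with $H'=\mathbb R$.

Scale $r$ so that also $|z_V+2r_k|\le1$ for all $V\in\mathcal S$ and all $k$. At the points of the first kind in (10),
$$(2T_k-I)(u,t,\sqrt\mu\,z_V)=\big((2\lambda-1)u,\ t+2\mu,\ \sqrt\mu\,(z_V+2r_k)\big).$$
Since $|2\lambda-1|<1$ and $(1-t)^2-(1-t-2\mu)^2=4\mu(1-t-\mu)\ge\mu$, the mapping $2T_k-I$ is nonexpansive on the domain in (10). Extending it, instead of $T_k$, makes $T_k$ firmly nonexpansive.

(b) Let $T_kV_k$ be the subterm in question. For any family and any $x$, put $r_k=T_kV_kx-V_kx$. By induction, $Vx-x=\sum_k\chi_k(V)r_k$ for every subterm $V$ of a member of $\mathcal W$. If $Wx=x$ for all $W\in\mathcal W$, the spanning assumption forces every $r_k$ to vanish. Then $V_kx=x$ and $T_kx=x$ for all $k$. Hence the algorithm is of type I. □

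The exponent 4 requires at least two mappings.

**Corollary 4.2** *For $N=1$, no instance of Algorithm H is of type II.*

*Proof* Let $x$ be a false solution for $T$, and let $C'$ be the convex hull of $\{Vx:V\in\mathcal S\}$. The self-mapping $P_{C'}T$ of $C'$ gives these terms the same values at $x$, so $x$ is a false solution for it too. It has a fixed point by Brouwer's theorem. □

## 5 Comparison of the algorithms

We begin with two mappings.

**Corollary 5.1** *Let $N=2$, and let the parameters be constant unless stated otherwise.*

(a) *Algorithms 1 and 2 have $M(\rho)\asymp\rho^2$.*

(b) *Algorithm 3 has $M(\rho)\asymp\rho^4$.*

(c) *Algorithm 1 with $\alpha>0$ and the endpoint weight $\sigma=1$ has $M(\rho)\asymp\rho^4$.*

(d) *The algorithm with the two terms $T$ and $S$, each of weight $1/2$, has $M(\rho)\asymp\rho^2$. So does Algorithm 3 when its parameters alternate between two triples with different ratios $\beta/\gamma$.*

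*Proof* In Algorithm 1, $\chi(Y)=(1-\alpha,0)$, and the second coordinate of $\chi(Z)$ is $1-\beta\ne0$. Thus Corollary 4.1(b) applies. It applies directly to Algorithm 2 and to the algorithms in (d).

In (b) and (c), $\mathcal W$ has one element, so Corollary 4.1(a) excludes type I. In (b), rules (R1) and (R2) give $T\sim I\sim S$. In (c), they give $T\sim Y\sim I$ and $SY\sim Z\sim I$, and (R3) gives $S\sim SY$. By Lemma 3.5, both algorithms are of type II. □

Parts (a) and (b) establish, in the worst case, the advantage over the parallel algorithm observed in [4]. Parts (c) and (d) identify its cause. A Gauss–Seidel algorithm can have exponent 4, and a Jacobi algorithm can have exponent 2. Algorithm 1 gains because it keeps both inner points in $C_n$.

Algorithms 1 and 2 have the same exponent, but they differ in their dependence on $N$.

**Theorem 5.1** *Let $\delta\in(0,1]$.*

(a) *For the terms (1) with weights $1/N$ and $\alpha_k\in[0,1-\delta]$, we have $M(\rho)\le16\rho^2/\delta^2$ for every $N$.*

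(b) *For Algorithm 2 with $\alpha\in[0,1-\delta]$, we have $M(\rho)\le4N^2\rho^2/\delta^2$.*

(c) *For Algorithm 2 with $N\ge4$ and constant $\alpha\in[0,1)$, we have*
$$M(\rho)\ge\frac{(N-1)^2\rho^2}{4000}\qquad\text{for all }\rho\ge\rho_0(N,\alpha).$$

*In (a) and (b), the relaxation parameters may vary arbitrarily with $n$ within the stated interval.*

*Proof* The estimate $\sum_ns_n^2\le d^2$ does not use periodicity.

(a) Put $x=x_n$ and $y_k=Y_kx$. From
$$(1-\alpha_k)(T_ky_{k-1}-x)=(y_k-x)-\alpha_k(y_{k-1}-x)$$
and nonexpansiveness, we obtain $\|x-T_kx\|\le(\|y_k-x\|+\|y_{k-1}-x\|)/\delta$. Hence $E(x_n)\le2\sqrt{v_n}/\delta\le4s_n/\delta$. Square and sum over $n$.

(b) By (2), $\|x_j-T_{[j]}x_j\|\le2s_j/\delta$. Since each $I-T_k$ is 2-Lipschitz,
$$E(x_n)\le\frac2\delta(s_n+\dots+s_{n+N-1}).$$
Thus $\sum_nE(x_n)^2\le4N^2d^2/\delta^2$.

(c) Put $J=N-1$ and $\tau=(1-\alpha)/2$, and work in $\mathbb C\times\mathbb R$. Let $\eta>0$ be small. The constants in $O(\cdot)$ may depend on $N$ and $\alpha$.

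Consider the regular polygon with vertices $z_j=\eta e^{2\pi ij/J}$. Its side length is $\ell=2\eta\sin(\pi/J)$, and its sides have directions $\omega_j=(z_{j+1}-z_j)/\ell$. Put $b=\ell/\tau-\ell/2$, and let $P_j$ be the projection of $\mathbb C$ onto the line $\langle\omega_j,u\rangle=b$. Since $\langle\omega_j,z_j\rangle=-\ell/2$, we have
$$u+\tau(P_ju-u)=z_{j+1}+w-\tau\langle\omega_j,w\rangle\omega_j\qquad(u=z_j+w).\tag{11}$$

Let $p=(0,1)$ and $\mu=4b^2\le1/4$. Define $T_1(u,t)=(u,\max\{t,1/2\})$. For $0\le j<J$, define
$$T_{j+2}(u,t)=(P_ju,t+\mu)\quad(t\le3/4),\qquad T_{j+2}\,p=p .$$
These mappings are nonexpansive, because $|P_ju|^2\le|u|^2+b^2$ and $(1-t)^2-(1-t-\mu)^2\ge\mu/4=b^2$. Extend them by Lemma 3.1, and start at $x_0=(z_0,0)$. Then $p\in F$, $d\le4/3$ and $R_1=\tau/2$.

Write $x_n=(u_n,t_n)$. Put $w_n=u_n-z_0$ if $[n]=1$, and $w_n=u_n-z_j$ if $[n]=j+2$. We follow the run as long as $R_n\le0.7$ and $|w_n|\le\ell/2$. During this time $t_n\ge0$, by Lemma 3.3(a).

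Consider first a step using $T_1$. If $t_n\ge1/2$, the point does not move. Otherwise Lemma 3.3(a) gives $t_{n+1}<1/2$ and $w_{n+1}=\xi'w_n$. Here $\xi'\le1$, since either $\xi'=0$ or
$$R_n^2=\xi\langle\nu_n,x_n-x_0\rangle+\xi'R_n^2,\qquad\langle\nu_n,x_n-x_0\rangle\ge0.$$
In particular, $R_{n+1}^2\le0.29$ for small $\eta$.

At a step using $T_{j+2}$, we have $\nu_n=2\tau(P_ju_n-u_n,\mu)$, and $|P_ju_n-u_n|$ lies between $\ell$ and $2\ell/\tau$. In Lemma 3.3(b), $e=(0,1)+O(\eta)$ and $\langle\nu_n,e\rangle=O(\eta^2)$. That lemma therefore gives $R_{n+1}^2=R_n^2+s_n^2$ and
$$x_{n+1}=x_n+\tau(P_ju_n-u_n,0)+O(\eta^2).$$
By (11),
$$w_{n+1}=w_n-\tau\langle\omega_j,w_n\rangle\omega_j+O(\eta^2).$$

The linear maps in this recursion are nonexpansive. Their product over one period has norm less than 1, because $0<\tau\le1/2$ and the $\omega_j$ span the plane. Since $w_0=0$, we get $w_n=O(\eta^2)$ uniformly in $n$. For small $\eta$, the condition $|w_n|\le\ell/2$ thus persists, and $s_n\le7\eta/J$ at every step not using $T_1$. Consequently
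$$R_n^2\le0.29+49n\eta^2/J^2,$$
and the analysis is valid for all $n\le J^2/(245\eta^2)$.

Finally, $\sum_j\omega_j=0$ and $\sum_j\langle\omega_j,u\rangle^2=J|u|^2/2$, because $J\ge3$. For the indices $n$ just considered,
$$E(x_n)\ge\frac1N\sum_j|\langle\omega_j,u_n\rangle-b|\ge\frac1N\sum_j(\langle\omega_j,u_n\rangle-b)\frac{\langle\omega_j,u_n\rangle}{|u_n|}=\frac{J|u_n|}{2N}>\frac\eta3 .$$
Taking $\varepsilon=\eta/3$ and $\rho=4/\eta$ proves (c). □

An iteration with the terms (1) costs one projection and $N$ evaluations. An iteration of Algorithm 2 costs one of each. For fixed $\delta$ and sufficiently small mean residual, the worst case of the former is therefore smaller by a factor of order at least $N^2$ in projections and $N$ in evaluations.

## 6 Conclusions

A convergent hybrid algorithm of the periodic one-cut form considered here has worst-case exponent 2 or 4. The exponent is 2 precisely when the algorithm has no false solution, even on problems without a common fixed point. This requires at least $N$ distinct terms per period, a minimum attained by the algorithm of Dong, He and Cho.

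These are worst-case statements and do not predict iteration counts on a particular test problem. The classification does not cover nonperiodic parameter sequences, or methods that retain earlier cuts, such as the shrinking projection method of [5].
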